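# Chained Smoothing Is Universal for Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for off-policy learning (OPL) are commonly obtained by regularizing importance weights and minimizing a PAC-Bayes bound. We prove that a chained form of this recipe is universal. Given *any* learner that uses $n$ logged samples, we construct a prior for which one explicit PAC-Bayes learner, using $2n+1$ samples, matches its worst-case regret over cost distributions. The loss is a factor $O(\log n)$ and an additive $O(1/n)$, simultaneously for every deterministic comparator and every context distribution. The theorem also covers episodic decision processes with unknown, history-dependent dynamics. It needs no overlap, and its constants depend on neither the horizon nor the number of actions. In fact, the given learner only has to succeed on $O(\log n)$ planted problems per comparator, and in this form the logarithm is necessary. For fixed dynamics, we deduce that a Kraft-type inequality describes all achievable guarantees of this kind, up to the same factor.

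## 1. Introduction

In off-policy learning (OPL), a policy is chosen from interactions logged under another policy. The standard approach estimates risks by inverse propensity scoring (IPS), regularizes the importance weights, and adds a penalty taken from a generalization bound (Swaminathan & Joachims, 2015; London & Sandler, 2019). Its analysis ends in an *oracle inequality*: a regret bound against each comparator policy, which is small when the comparator is simple and well covered by the logs.

Aouali et al. (2023) proved such an inequality for exponential smoothing. They used it to ask how many samples OPL needs and how the weights should be regularized. Implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) and betting (Ryu et al., 2025) have since given sharper inequalities. No single inequality can be best, because favoring one comparator costs regret against others. The full question therefore has two parts. *Which oracle inequalities are achievable by some learner? Are all of them achievable by importance weighting and PAC-Bayes?* We answer both up to a factor $\log n$, for inequalities that are uniform in the costs and have deterministic comparators.

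Section 2 gives the setting, and Section 3 introduces chained smoothing. Section 4 derives its PAC-Bayes bound and states the universality theorem (Theorem 4.3) and the description of achievable guarantees (Theorem 4.4). Section 5 discusses these results. Section 6 obtains sharp rates under weak overlap and shows that the logarithm is needed. Appendix A reviews earlier work, and Appendices B–D contain all proofs.

## 2. Background

An episode has $T$ steps. At step $t$, the agent observes a context $x_t$ and takes an action $a_t\in[K]$. The *history* is $s_t=(x_1,a_1,\dots,x_t)$ and the *trajectory* is $z=(s_T,a_T)$. The *dynamics* $\nu$ give the law of $x_t$ given $(s_{t-1},a_{t-1})$, and are arbitrary. At the end, a cost $c\in[-1,0]$ is drawn from an arbitrary law given $z$. The case $T=1$ is the contextual bandit. All spaces are standard Borel and all maps are measurable.

A *policy* $h$ maps histories to actions. Its risk is $R(h)=\mathbb E_h[c]$. A stochastic policy is a distribution over policies, sampled once per episode. This includes stepwise randomization, since the seeds can be drawn in advance.

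The data $\mathcal D_n=(z_i,c_i)_{i\in[n]}$ are i.i.d. episodes of a known logging policy $\pi_0$. Write
$$p(s_t)=\prod_{j<t}\pi_0(a_j|s_j),\qquad p(z)=\prod_{j\le T}\pi_0(a_j|s_j),\qquad I_h(z)=\prod_{j\le T}\mathbb I\{a_j=h(s_j)\}.$$
Propensities may be zero. Let $m$ be the measure on trajectories that combines $\nu$ with counting measure on actions. Then
$$\mathbb E_h[f(z)]=\int I_hf\,dm,\qquad \mathbb E_{\pi_0}[f(z)]=\int pf\,dm. \tag{1}$$

A *learner* $\mathsf A$ is any randomized map from $\mathcal D_n$ to a policy. Its output is not restricted to a class. Its *guarantee* is the function
$$B_{\mathsf A}(\nu,h)=\sup_{\text{cost laws}}\Big(\mathbb E\,R(\mathsf A(\mathcal D_n))-R(h)\Big).$$
This is the best cost-uniform oracle inequality that $\mathsf A$ satisfies.

For a level $\lambda\in(0,1]$, define
$$w_\lambda(z)=\frac{\lambda}{\max(\lambda,p(z))},\qquad d_\lambda(h,g)=\int w_\lambda|I_h-I_g|\,dm .$$
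Equivalently, $d_\lambda(h,g)=\mathbb E_h[w_\lambda(1-I_g)]+\mathbb E_g[w_\lambda(1-I_h)]$. This pseudometric measures disagreement, with more weight on rarely logged trajectories. It satisfies
$$d_\lambda\le 2,\qquad d_{\lambda'}\le\max(1,\lambda'/\lambda)\,d_\lambda. \tag{2}$$

The *planted problem* $(h,\lambda)$ has costs in $\{-1,0\}$ with
$$\Pr(c=-1\mid z)=\tfrac12+\tfrac14\,(2I_h(z)-1)\,w_\lambda(z). \tag{3}$$
Since $\int I_h\,dm=\int I_g\,dm=1$ and $(I_h-I_g)(2I_h-1)=|I_h-I_g|$, this problem has
$$R(g)-R(h)=\tfrac14 d_\lambda(h,g)\quad\text{for every policy } g. \tag{4}$$
Let $b_{\mathsf A}(\nu,h,\lambda)$ be the expected regret of $\mathsf A$ against $h$ on it. Clearly $0\le b_{\mathsf A}(\nu,h,\lambda)\le B_{\mathsf A}(\nu,h)$.

## 3. Chained Smoothing

Existing regularizations estimate each risk separately and use one smoothing level. Both choices lose information. Suppose that $T=1$, and that two candidates take the same never-logged action on half of the contexts and well-logged actions elsewhere. Neither risk can be estimated, but their difference can be estimated at rate $n^{-1/2}$. Moreover, a choice among a few coarse candidates tolerates large weights, whereas a choice among many fine variations does not. We therefore estimate differences, with one level for each resolution.

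Call a pair $(h,g)$ *$\lambda$-compatible* if $h(s)=g(s)$ whenever $p(s)<\lambda$. When $T=1$, every pair is compatible. For a compatible pair, let $\Delta=I_h-I_g$ and define
$$J(z)=\sum_{t=1}^T\frac{\mathbb I\{a_j=h(s_j)=g(s_j)\ \forall j<t,\ \ h(s_t)\ne g(s_t)\}}{p(s_t)},$$
$$Y=\frac{\mathbb I\{p(z)\ge\lambda\}}{p(z)}\Big(c\,\Delta(z)-\mathbb I\{\Delta(z)=-1\}\Big)+J(z),\qquad \psi_\lambda^{h,g}(z,c)=-\frac2\lambda\log\Big(1-\frac{\lambda Y}2\Big).$$
Here $J$ estimates the probability that the two policies part ways. The variable $Y$ is a truncated IPS estimate of $R(h)-R(g)$ that resolves the discarded trajectories against $h$. The logarithm is the smoothing of Sakhi et al. (2024).

**Proposition 3.1.** *If $(h,g)$ is $\lambda$-compatible, then $|\lambda Y|\le1$ and*
$$\mathbb E_{\pi_0}\exp\Big\{\frac\lambda2\big(R(h)-R(g)-\psi_\lambda^{h,g}\big)\Big\}\le1,\qquad \mathbb E_{\pi_0}\psi_\lambda^{h,g}\le R(h)-R(g)+\frac32d_\lambda(h,g).$$

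Fix an integer $L\ge1$, the levels $\lambda_k=2^{k-L}$ for $0\le k\le L$, and an *anchor* policy $g_0$. A *chain* is a sequence of policies $\omega=(g_1,\dots,g_L)$, ordered from coarse to fine. Let $\kappa(s)$ be the largest $k\in[L]$ with $\lambda_k\le p(s)$, or $0$ if there is none, and set
$$\bar g_k(s)=g_{\min(k,\kappa(s))}(s).$$
Thus $\bar g_0=g_0$, and the policy deployed by the chain is $\bar g_L$. It starts with $g_L$ and falls back on coarser policies as the history becomes rarer. When $T=1$, it is simply $g_L$. Our estimate of $R(\bar g_L)-R(g_0)$ is
$$\hat D_n(\omega)=\sum_{k=1}^L\frac1n\sum_{i=1}^n\psi_{\lambda_k}^{\bar g_k,\bar g_{k-1}}(z_i,c_i).$$

**Proposition 3.2.** *For every chain and $k\in[L]$, the pair $(\bar g_k,\bar g_{k-1})$ is $\lambda_k$-compatible. Moreover, for every policy $h$,*
$$d_{\lambda_k}(\bar g_k,\bar g_{k-1})\le d_{\lambda_k}(g_k,g_{k-1}),\qquad R(\bar g_L)-R(h)\le2\sum_{k=0}^Ld_{\lambda_k}(h,g_k).$$

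## 4. PAC-Bayes Analysis for Off-Policy Learning

### 4.1 Elements of PAC-Bayes

We use the Donsker–Varadhan inequality: for distributions $\mathbb P,\mathbb Q$ and bounded $F$,
$$\mathbb E_{\mathbb Q}F\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^F. \tag{5}$$
Our prior $\mathbb P$ and posterior $\mathbb Q$ are distributions over chains. The stochastic policy $\pi_{\mathbb Q}$ draws a chain from $\mathbb Q$ and follows $\bar g_L$. We write ${\rm KL}_k(\mathbb Q)$ for the KL divergence of the law of $(g_1,\dots,g_k)$ under $\mathbb Q$ from its law under $\mathbb P$.

### 4.2 PAC-Bayes for Chains of Policies

The objective is
$$U_n(\mathbb Q)=\mathbb E_{\mathbb Q}\hat D_n+\sum_{k=1}^L\frac{2\,{\rm KL}_k(\mathbb Q)}{n\lambda_k}.$$

**Theorem 4.1.** *Fix $g_0$ and $\mathbb P$ independently of $\mathcal D_n$. There are bounded random variables $\xi_k$ with $\mathbb E e^{\xi_k}\le1$ such that, simultaneously for all $\mathbb Q$,*
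$$R(\pi_{\mathbb Q})-R(g_0)\le U_n(\mathbb Q)+\sum_{k=1}^L\frac{2\xi_k}{n\lambda_k}.$$

With probability at least $1-\delta$, every $\xi_k$ is at most $\log(L/\delta)$. This gives a certificate when $n\lambda_1$ is large. Our main result needs smaller levels and uses $\mathbb E\xi_k\le0$ instead.

The minimizer $\hat{\mathbb Q}$ of $U_n$ is explicit. Put $\theta_j=\sum_{k\ge j}2/(n\lambda_k)$ and $W_L=\hat D_n$, and define backwards
$$W_{j-1}=-\theta_j\log\mathbb E_{\mathbb P}\big[e^{-W_j/\theta_j}\mid g_1,\dots,g_{j-1}\big].$$
Under $\hat{\mathbb Q}$, the conditional law of $g_j$ has density $e^{(W_{j-1}-W_j)/\theta_j}$ with respect to its conditional law under $\mathbb P$. The *chained learner* returns $\hat\pi_n=\pi_{\hat{\mathbb Q}}$. Given $g_0$ and $\mathbb P$, it needs no knowledge of $\nu$.

**Corollary 4.2.** *For every cost law and every fixed $\mathbb Q$,*
$$\mathbb E\big(R(\hat\pi_n)-R(\pi_{\mathbb Q})\big)_+\le\sum_{k=1}^L\Big(\frac32\,\mathbb E_{\mathbb Q}d_{\lambda_k}(g_k,g_{k-1})+\frac{2\,{\rm KL}_k(\mathbb Q)}{n\lambda_k}\Big). \tag{6}$$
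*Moreover, for every policy $h$,*
$$\mathbb E\big(R(\hat\pi_n)-R(h)\big)_+\le\Gamma_{\mathbb P}(\nu,h):=\inf_{\mathbb Q}\Big\{7\sum_{k=0}^L\mathbb E_{\mathbb Q}d_{\lambda_k}(h,g_k)+\sum_{k=1}^L\frac{2\,{\rm KL}_k(\mathbb Q)}{n\lambda_k}\Big\}. \tag{7}$$

### 4.3 Main Result

From now on, $n\ge2$ and $L=\lceil2\log_2n\rceil$. Let $\mathsf A$ be any learner. Take $n+1$ further logged trajectories $\tilde z_0,\dots,\tilde z_n$, whose costs are not needed. A *round* at level $\lambda$ with labels $y\in\{0,1\}^{n+1}$ does the following, using fresh randomness.

1. Draw independent synthetic costs $\tilde c_i\in\{-1,0\}$ with $\Pr(\tilde c_i=-1)=\frac12+\frac14(2y_i-1)w_\lambda(\tilde z_i)$.
2. For each $i$, run $\mathsf A$ on the $n$ records $(\tilde z_j,\tilde c_j)_{j\ne i}$ and call the output $g^{(i)}$.
3. Return the policy $g^{(0)}$ and the new labels $y_i'=I_{g^{(i)}}(\tilde z_i)$.

Fix any policy $g^\circ$. Run a round at level $\lambda_0$ with labels $I_{g^\circ}(\tilde z_i)$ to obtain the anchor $g_0$ and labels $y^0$. For $k=1,\dots,L$, run a round at level $\lambda_k$ with labels $y^{k-1}$ to obtain $(g_k,y^k)$. The prior $\mathbb P_{\mathsf A}$ is the law of $(g_1,\dots,g_L)$ given the trajectories and $(g_0,y^0)$. In words, $\mathsf A$ is repeatedly trained on its own predictions while the signal grows stronger.

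**Theorem 4.3 (universality).** *Let $\mathsf A$ be any learner, and let $\hat\pi_n$ be the chained learner with prior $\mathbb P_{\mathsf A}$. For all dynamics $\nu$, every policy $h$ and every cost law,*
$$\mathbb E\big(R(\hat\pi_n)-R(h)\big)_+\ \le\ \mathbb E\,\Gamma_{\mathbb P_{\mathsf A}}(\nu,h)\ \le\ 60\sum_{k=0}^Lb_{\mathsf A}(\nu,h,\lambda_k)+\frac{30}n .$$
*In particular, the right-hand side is at most $60(L+1)B_{\mathsf A}(\nu,h)+30/n$.*

The construction involves neither $h$ nor any knowledge of $\nu$ beyond what $\mathsf A$ has. A single prior therefore reproduces the whole guarantee of $\mathsf A$.

### 4.4 Which Guarantees Are Achievable

For fixed dynamics, achievability can be decided without mentioning learners or priors. Let $\Pi$ be any set of policies and let $B:\Pi\to[1/n,\infty)$. Call $S\subseteq\Pi$ *$\lambda$-separated* if $d_\lambda(h,g)>B(h)+B(g)$ for all distinct $h,g\in S$. Say that $B$ satisfies the *Kraft condition* if
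$$\sum_{h\in S}e^{-n\lambda B(h)}\le\frac32\quad\text{for every }\lambda\in(0,1]\text{ and every finite $\lambda$-separated }S. \tag{8}$$

**Theorem 4.4.** *Fix $\nu$.*

*(a) Suppose that some learner has $b_{\mathsf A}(\nu,h,\lambda)\le B(h)$ for all $h\in\Pi$ and $\lambda\in(0,1]$, as happens if $B_{\mathsf A}(\nu,\cdot)\le B$ on $\Pi$. Then $80B$ satisfies the Kraft condition.*

*(b) If $B$ satisfies the Kraft condition, then for some anchor and prior, $\mathbb E(R(\hat\pi_n)-R(h))_+\le300\,L\,B(h)$ for all $h\in\Pi$ and all cost laws.*

Both parts use the same sample size $n$. Promising regret $B(h)$ thus amounts to giving $h$ a code of length about $n\lambda B(h)$ at every level $\lambda$.

## 5. Discussion

### 5.1 Interpretation and Comparison to Related Work

In Theorem 4.3, the learner $\mathsf A$ may fit a cost model, be doubly robust, exploit Markov dynamics or query a simulator of the dynamics. Whatever cost-uniform advantage this brings can be expressed by a prior, up to the stated losses. Consequently, no new weight regularization can improve on the family of bounds (7) by more than these losses.

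The hypothesis is also much weaker than the conclusion. In a planted problem, $h$ is optimal among all policies and the noise has a known form. For $T=1$, this is a noisy supervised-to-bandit conversion. Success on these problems alone yields a guarantee for arbitrary costs, under which $h$ need not be optimal.

One-level bounds are special cases. Let $T=1$, let $g_0$ take the most probable logged action, and use chains that change only at a level $\lambda$, where they jump to a policy $g$. Since $d_\lambda(g,g_0)\le2\mathbb E_g[w_\lambda]$, inequality (6) gives the regret bound
$$3\,\mathbb E_{\pi_{\mathbb Q}}[w_\lambda]+\frac{4D_{\rm KL}(\mathbb Q\|\mathbb P)}{n\lambda}.$$
Up to constants, this is the cost-uniform, in-expectation form of the bound of Gabbianelli et al. (2024). Section 6 shows that chaining can improve it polynomially.

The closest general characterization is that of Di et al. (2027). They determine, up to logarithmic factors, the minimax risk of offline bandits with a convex reward class and a known sampling distribution. That risk is a single number, and the learner and the comparator choose from the same set. They allow structured rewards, which we do not. Our results describe the entire function $B_{\mathsf A}(\nu,h)$, allow unrestricted outputs, and cover unknown sequential dynamics. A minimax statement is the special case of Theorem 4.4 in which $B$ is constant.

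The scope has limits. Our regret bounds hold in expectation. Against stochastic comparators we obtain the average of the deterministic bounds, and we do not claim that this is optimal. Nor do we claim to match cost-dependent guarantees, such as variance or margin bounds. Finally, $\hat{\mathbb Q}$ is explicit but need not be efficiently computable.

### 5.2 Technical Challenges

First, the prior must be close to a good posterior for every comparator at once. A natural candidate is the output law of $\mathsf A$ on pure noise. The resulting KL bound charges for the whole planted signal, including regions where all plausible policies agree. Self-training charges only for the errors of the previous round.

Second, an unrestricted learner can have small regret while being far from the comparator, because gains and losses cancel. The signs in (3) exclude this, since regret becomes exactly the distance in (4).

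Third, when $T>1$, two policies may part ways at histories too rare for the logs to reveal it. The fallback rule $\bar g_k$ prevents fine levels from acting there. Proposition 3.2 shows that this costs no further logarithm.

### 5.3 Sketch of Proof for Theorem 4.3

Fix $h$ and write $b_k=b_{\mathsf A}(\nu,h,\lambda_k)$. Define a posterior by repeating rounds $1,\dots,L$ with the true labels $I_h(\tilde z_i)$. Each of these rounds runs $\mathsf A$ on a planted problem, so $\mathbb E\,d_{\lambda_k}(h,g_k)=4b_k$.

The prior and this posterior differ only through wrong labels. A wrong label contributes at most $w_{\lambda_k}^2$ to the KL divergence, and $p\,w_\lambda^2\le\lambda w_\lambda$. Apart from an initialization error, round $k$ therefore contributes $O(n\lambda_kb_{k-1})$. The factor $n\lambda_k$ cancels in (7), which leaves $O(\sum_kb_k)$.

## 6. Examples

Our first example concerns rich classes under weak overlap. An *$\epsilon$-net* of $\Pi$ is a subset such that every $h\in\Pi$ has $\mathbb E_h[1-I_g]\le\epsilon$ for some $g$ in the subset.

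**Proposition 6.1.** *Let $\rho>0$, $\gamma>1$ and $\rho+1/\gamma\ne1$. Suppose that $\Pi$ has known $\epsilon$-nets of log-cardinality at most $\epsilon^{-\rho}$ for all $\epsilon\in(0,1]$. Suppose also that $\Pr_h(p(z)\le u)\le Au^\gamma$ for all $h\in\Pi$ and $u>0$. Then a chained learner has expected regret at most*
$$C_{A,\rho,\gamma}\;n^{-1/\max(2,\ 1+\rho+1/\gamma)}$$
*against every $h\in\Pi$. If $A\ge2^\gamma$, this rate is optimal over such problems, already for $T=1$ and $K=2$.*

Thus complexity and poor overlap add, with a transition at $\rho+1/\gamma=1$. Applying a finite-class second-moment bound to one net gives the polynomially slower rate $n^{-1/(2+\rho)}$.

**Proposition 6.2.** *Let $T=1$, $K=2$, and let $\pi_0$ be uniform. There is an absolute constant $C$ such that, for each $n\ge16$, some $\nu$ and $\mathsf A$ satisfy $b_{\mathsf A}(\nu,h,\lambda)\le C/\sqrt n$ for all $h$ and $\lambda$. Yet every learner with $2n+1$ samples, even one that knows $\nu$, has expected regret at least $\lfloor\log_{16}n\rfloor/(25\sqrt n)$ for some policy and cost law.*

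Hence no procedure can replace the sum in Theorem 4.3 by $o(\log n)$ times its largest term. By Theorem 4.4(a), the factor $L$ in Theorem 4.4(b) is also necessary.

## 7. Conclusion

Every cost-uniform guarantee against deterministic policies is, up to a logarithmic factor and an $O(1/n)$ term, the guarantee of a chained PAC-Bayes learner. The prior can be extracted from any black-box learner using trajectories without costs. For fixed dynamics, the Kraft condition says which guarantees exist. We leave open the extension to stochastic comparators and to cost-dependent guarantees.

## Organization of the Supplementary Material

- **Appendix A** reviews earlier work and credits the ideas we use.
- **Appendix B** proves Propositions 3.1 and 3.2.
- **Appendix C** proves the results of Section 4.
- **Appendix D** proves the results of Section 6.

## A. Related Work

### A.1 Off-Policy Learning

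London & Sandler (2019), Sakhi et al. (2023) and Aouali et al. (2023) developed PAC-Bayes bounds for OPL. Jin et al. (2022), Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025) obtained bounds that depend on the coverage of the comparator alone. Discarding large weights, accounting for the missing mass and estimating differences all appear in Bottou et al. (2013).

Xiao et al. (2021) showed that instance optimality is impossible in offline multi-armed bandits and proposed a weighted minimax criterion. Chen et al. (2024) and Di et al. (2027) study minimax risk through fractional covers. Achievable comparator-dependent regret has been studied in online learning by Koolen (2013) and Foster et al. (2015).

### A.2 Chaining and Reductions

Relative PAC-Bayes bounds are developed in Catoni (2007), chained ones in Audibert & Bousquet (2007), and multilevel Gibbs posteriors in Asadi & Abbe (2020). Theorem 4.1 adapts these ideas.

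Building a cover by running a learner on synthetic labels goes back to Benedek & Itai (1991) and Hopkins et al. (2022). Those reductions work at one scale and can lose polynomial factors in the accuracy. Bounding a KL divergence by estimation errors across noise levels is the principle of mismatched estimation (Verdú, 2010), familiar from diffusion models. Livni & Moran (2020) show that PAC-Bayes bounds with data-free priors cannot explain the learnability of thresholds. Our priors use cost-free data, so there is no conflict.

To our knowledge, the self-training prior and Theorems 4.3 and 4.4 are new.

## B. Bias and Variance Trade-Off

### B.1 Proof of Proposition 3.1

Let $\phi=c\Delta-\mathbb I\{\Delta=-1\}$. It equals $c$, $0$ or $-1-c$ when $\Delta$ is $1$, $0$ or $-1$, so $-|\Delta|\le\phi\le0$. Write $Y=X+J$, where $X=\mathbb I\{p\ge\lambda\}\phi/p\in[-1/\lambda,0]$. At most one term of $J$ is nonzero, and compatibility gives $J\in[0,1/\lambda]$. Thus $|\lambda Y|\le1$ and $Y^2\le X^2+J^2$.

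Run $h$, and let $\tau$ be the first step at which $h(s_\tau)\ne g(s_\tau)$. Such a step exists exactly when $I_g=0$, and then $p(s_\tau)\ge\max(\lambda,p(z))$. Changing measure on the history $s_t$ in each term of $J$ gives
$$\mathbb E_{\pi_0}J=\mathbb E_h[1-I_g],\qquad \lambda\,\mathbb E_{\pi_0}J^2=\mathbb E_h\Big[\frac{\lambda\,\mathbb I\{I_g=0\}}{p(s_\tau)}\Big]\le\mathbb E_h[w_\lambda(1-I_g)]\le d_\lambda(h,g).$$
Also, $\mathbb E_h[1-I_g]=1-\int I_hI_g\,dm=m(\Delta=-1)$. With $\bar\phi(z)=\mathbb E[\phi\mid z]$, it follows that
$$R(h)-R(g)=\int\bar\phi\,dm+\mathbb E_{\pi_0}J.$$
By (1), $\mathbb E_{\pi_0}X=\int_{p\ge\lambda}\bar\phi\,dm$. Since $w_\lambda=1$ on $\{p<\lambda\}$ and $w_\lambda=\lambda/p$ elsewhere,
$$0\le\mathbb E_{\pi_0}Y-\big(R(h)-R(g)\big)\le\int_{p<\lambda}w_\lambda|\Delta|\,dm,\qquad \lambda\,\mathbb E_{\pi_0}X^2\le\int_{p\ge\lambda}w_\lambda|\Delta|\,dm.$$

The first claim now follows from
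$$\mathbb E_{\pi_0}e^{-\lambda\psi/2}=1-\tfrac\lambda2\,\mathbb E_{\pi_0}Y\le e^{-\lambda(R(h)-R(g))/2}.$$
For the second, $-\log(1-u)\le u+u^2$ for $|u|\le1/2$. Hence $\psi\le Y+\frac\lambda2(X^2+J^2)$, and we add the three bounds above. ∎

### B.2 Proof of Proposition 3.2

If $p(s)<\lambda_k$, then $\kappa(s)\le k-1$, so $\bar g_k(s)=\bar g_{k-1}(s)$. This proves compatibility. If $p(s)\ge\lambda_k$, then $\bar g_k(s)=g_k(s)$ and $\bar g_{k-1}(s)=g_{k-1}(s)$.

Let $\sigma$ be the first $t$ with $p(s_t)\pi_0(a_t|s_t)<\lambda_k$, or $T$ if there is none. Consider the stopped trajectory $z'=(s_\sigma,a_\sigma)$. It has three properties.

- Every history $s_t$ with $t\le\sigma$ has $p(s_t)\ge\lambda_k$. Hence $z'$ has the same law under $\bar g_k$ and under $g_k$.
- The weight $w_{\lambda_k}(z)$ is a function of $z'$, because it equals $1$ when $\sigma<T$.
- Under $\bar g_k$, the trajectory is inconsistent with $\bar g_{k-1}$ exactly when $z'$ is inconsistent with $g_{k-1}$.

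Therefore
$$\mathbb E_{\bar g_k}[w_{\lambda_k}(1-I_{\bar g_{k-1}})]\le\mathbb E_{g_k}[w_{\lambda_k}(1-I_{g_{k-1}})].$$
The same argument applies with the two policies exchanged, keeping the threshold $\lambda_k$. Adding the two inequalities gives the distance bound.

Next, suppose that $I_{\bar g_L}(z)=0$. Then $a_t\ne g_k(s_t)$ for some $t$ and $k=\kappa(s_t)$. For this $k$, we have $I_{g_k}(z)=0$ and $p(z)\le p(s_t)\le2\lambda_k$, so $w_{\lambda_k}(z)\ge1/2$. Thus
$$1-I_{\bar g_L}\le2\sum_{k=0}^Lw_{\lambda_k}(1-I_{g_k}).$$
Since $c\in[-1,0]$, identity (1) gives $R(\bar g_L)-R(h)\le\mathbb E_h[1-I_{\bar g_L}]$. The risk bound follows. ∎

## C. Proofs for Off-Policy Learning

### C.1 Proof of Theorem 4.1

Define
$$F_k=\frac{\lambda_k}2\sum_{i=1}^n\Big(R(\bar g_k)-R(\bar g_{k-1})-\psi_{\lambda_k}^{\bar g_k,\bar g_{k-1}}(z_i,c_i)\Big),\qquad\xi_k=\log\mathbb E_{\mathbb P}e^{F_k}.$$
Both are bounded. Propositions 3.1 and 3.2, independence and Fubini's theorem give $\mathbb Ee^{\xi_k}\le1$. The function $F_k$ depends on the chain only through $(g_1,\dots,g_k)$. Applying (5) to this marginal gives $\mathbb E_{\mathbb Q}F_k\le{\rm KL}_k(\mathbb Q)+\xi_k$. Multiply by $2/(n\lambda_k)$ and sum over $k$. The risks telescope, which proves the theorem. ∎

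To verify the formula for $\hat{\mathbb Q}$, let a subscript $j$ denote the conditional law of $g_j$ given its predecessors. The chain rule for the KL divergence gives
$$U_n(\mathbb Q)=\mathbb E_{\mathbb Q}W_L+\sum_{j=1}^L\theta_j\,\mathbb E_{\mathbb Q}D_{\rm KL}(\mathbb Q_j\|\mathbb P_j)=W_0+\sum_{j=1}^L\theta_j\,\mathbb E_{\mathbb Q}D_{\rm KL}(\mathbb Q_j\|\hat{\mathbb Q}_j).$$
So $\hat{\mathbb Q}$ minimizes $U_n$. The infimum in (7) is computed by the same recursion, so it is measurable when the prior is random.

### C.2 Proof of Corollary 4.2

We may assume that ${\rm KL}_L(\mathbb Q)<\infty$. Let $\xi=\sum_k2\xi_k/(n\lambda_k)$ and
$$Z=U_n(\mathbb Q)+\xi-\big(R(\pi_{\mathbb Q})-R(g_0)\big).$$
Theorem 4.1 applied to $\mathbb Q$ shows that $Z\ge0$. Applied to $\hat{\mathbb Q}$, together with $U_n(\hat{\mathbb Q})\le U_n(\mathbb Q)$, it shows that $R(\hat\pi_n)-R(\pi_{\mathbb Q})\le Z$. Jensen's inequality gives $\mathbb E\xi\le0$. Propositions 3.1 and 3.2 then bound $\mathbb EZ$ by the right-hand side of (6).

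By the triangle inequality and (2),
$$\sum_{k=1}^Ld_{\lambda_k}(g_k,g_{k-1})\le3\sum_{k=0}^Ld_{\lambda_k}(h,g_k).$$
Add the bound on $R(\pi_{\mathbb Q})-R(h)$ from Proposition 3.2. Since $\frac32\cdot3+2\le7$, we obtain (7). ∎

### C.3 Proof of Theorem 4.3

The next lemma allows a rescaled ladder of levels, which is needed in Appendix C.4. Let $\mathcal S=(\tilde z_0,\dots,\tilde z_n,g_0,y^0)$. Given $\mathcal S$, let $\mathbb Q^h$ be the law of $(g_1,\dots,g_L)$ when each of the rounds $1,\dots,L$ receives the true labels $y^h_i=I_h(\tilde z_i)$.

**Lemma C.1.** *Run the construction with levels $\lambda_k=\lambda2^{k-L}$, where $\lambda\in(0,1]$. Put $b_k=b_{\mathsf A}(\nu,h,\lambda_k)$ and $e_k=\mathbb E_{\mathcal S}\mathbb E_{\mathbb Q^h}d_{\lambda_k}(h,g_k)$. Then $e_0\le4b_0+2/n$, and for $k\ge1$,*
$$e_k=4b_k,\qquad\mathbb E_{\mathcal S}\,{\rm KL}_k(\mathbb Q^h)\le2n\sum_{j=1}^k\lambda_je_{j-1}.$$

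*Proof.* Consider the experiment that draws $\mathcal S$ and then runs the rounds defining $\mathbb Q^h$. In each round, including round $0$, the input label of a record is a fixed function of that record's trajectory. The $n+1$ records of a round are therefore i.i.d. They come from the planted problem $(h,\lambda_k)$ in round $k\ge1$, and from $(g^\circ,\lambda_0)$ in round $0$. In particular, in round $k$, the output $g^{(i)}$ is independent of $\tilde z_i$ and has the same marginal law as $g_k$.

*Distances.* For $k\ge1$, identity (4) gives $e_k=4b_k$. The total variation distance between one record of $(h,\lambda_0)$ and one record of $(g^\circ,\lambda_0)$ is
$$\frac12\int p\,w_{\lambda_0}|I_h-I_{g^\circ}|\,dm\le\lambda_0,$$
because $pw_{\lambda_0}\le\lambda_0$. For $n$ records, it is at most $n\lambda_0\le1/n$. Since $0\le d_{\lambda_0}\le2$, we get $e_0\le4b_0+2/n$.

*Divergences.* For $w\in[0,1]$, convexity of $w\mapsto\log\frac{2+w}{2-w}$ gives
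$$D_{\rm KL}\Big({\rm Bern}\big(\tfrac12\pm\tfrac w4\big)\,\Big\|\,{\rm Bern}\big(\tfrac12\mp\tfrac w4\big)\Big)=\frac w2\log\frac{2+w}{2-w}\le\frac{\log3}2\,w^2. \tag{9}$$
Condition on $\mathcal S$. Let $M_j(\cdot|y)$ be the law of $(g_j,y^j)$ when round $j$ receives labels $y$. The prior uses the kernel $M_j(\cdot|y^{j-1})$ and the posterior uses $M_j(\cdot|y^h)$. Labels affect a round only through its synthetic costs. Data processing and (9) thus give
$$D_{\rm KL}\big(M_j(\cdot|y^h)\,\|\,M_j(\cdot|y^{j-1})\big)\le\frac{\log3}2\sum_{i=0}^nw_{\lambda_j}(\tilde z_i)^2\,\big|I_h(\tilde z_i)-y_i^{j-1}\big|. \tag{10}$$
Here $y_i^{j-1}=I_{g^{(i)}}(\tilde z_i)$, with $g^{(i)}$ taken from round $j-1$. Now average over $\mathcal S$ and the posterior rounds. By the independence noted above, each summand in (10) has expectation
$$\mathbb E\int p\,w_{\lambda_j}^2\,|I_h-I_{g^{(i)}}|\,dm\le\lambda_j\,\mathbb E\,d_{\lambda_j}(h,g^{(i)})\le2\lambda_je_{j-1},$$
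where the last step uses (2). Since $(n+1)(\log3)/2\le n$ for $n\ge2$, the expectation of (10) is at most $2n\lambda_je_{j-1}$.

By the chain rule, the divergence between the two laws of $(g_j,y^j)_{j\le k}$ is the sum over $j\le k$ of the posterior expectations of the left-hand side of (10). Discarding the labels cannot increase the divergence. ∎

To prove the theorem, take $\lambda=1$. The prior is independent of $\mathcal D_n$, so Corollary 4.2 applies conditionally on $\mathcal S$. This gives the first inequality. Lemma C.1 gives
$$\mathbb E_{\mathcal S}\sum_{k=1}^L\frac{2\,{\rm KL}_k(\mathbb Q^h)}{n\lambda_k}\le4\sum_{j=1}^Le_{j-1}\sum_{k=j}^L\frac{\lambda_j}{\lambda_k}\le8\sum_{j=0}^{L-1}e_j .$$
Inserting $\mathbb Q^h$ in (7) yields
$$\mathbb E\,\Gamma_{\mathbb P_{\mathsf A}}(\nu,h)\le15\sum_{k=0}^Le_k\le60\sum_{k=0}^Lb_k+\frac{30}n.\qquad∎$$

### C.4 Proof of Theorem 4.4

**(a)** Fix $\lambda$ and apply Lemma C.1. Let $\bar{\mathbb P}$ and $\bar{\mathbb Q}^h$ be the laws of $g_L$ under the prior and the posterior, averaged over $\mathcal S$. The law $\bar{\mathbb P}$ does not depend on $h$. Since $B\ge1/n$, every $e_k$ is at most $6B(h)$. Data processing and convexity of the KL divergence give
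$$\mathbb E_{g\sim\bar{\mathbb Q}^h}d_\lambda(h,g)\le4B(h),\qquad D_{\rm KL}(\bar{\mathbb Q}^h\|\bar{\mathbb P})\le24\,n\lambda B(h).$$

Let $E_h=\{g:d_\lambda(h,g)\le80B(h)\}$. By Markov's inequality, $q=\bar{\mathbb Q}^h(E_h)\ge19/20$, so the binary entropy of $q$ is below $0.2$ nats. Data processing for the event $E_h$ gives
$$q\log\frac1{\bar{\mathbb P}(E_h)}\le24\,n\lambda B(h)+0.2.$$
Hence $e^{-80n\lambda B(h)}\le e^{0.22}\,\bar{\mathbb P}(E_h)$. If $S$ is $\lambda$-separated for the function $80B$, the events $E_h$ with $h\in S$ are disjoint. Summing proves (8) for $80B$, because $e^{0.22}<3/2$.

**(b)** Increasing $B$ preserves the Kraft condition. We may therefore round $B$ up to a function $\bar B\le2B$ whose values are powers of two. Separation now refers to $\bar B$. Choose a minimizer of $\bar B$ as the anchor $g_0$.

*The prior.* For each $k\in[L]$, build a set $S_k$ starting from $\{g_0\}$. Go through the values of $\bar B$ in increasing order. At each value, add policies with that value for as long as the set can be kept $\lambda_k$-separated. By (8), each stage ends after finitely many additions, and
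$$\sum_{g\in S_k}e^{-n\lambda_k\bar B(g)}\le\frac32.$$
By maximality, each $h\in\Pi$ has a representative $r_k(h)\in S_k$ with
$$\bar B(r_k(h))\le\bar B(h),\qquad d_{\lambda_k}(h,r_k(h))\le2\bar B(h).$$
Under $\mathbb P$, draw the $g_k$ independently. With probability $1-\lambda_0$, set $g_k=g_0$. Otherwise, draw $g_k\in S_k$ with probability proportional to $e^{-n\lambda_k\bar B(g_k)}$.

*Distance to the anchor.* Fix $h$ and put $b=\bar B(h)$. We may assume that $b\le1$, since regret never exceeds $1$. At the level $\lambda_*=1/(4nb)$, a separated pair $\{h,g_0\}$ would make the sum in (8) at least $2e^{-1/4}>3/2$. Hence $d_{\lambda_*}(h,g_0)\le2b$. With $t_k=n\lambda_kb$, inequality (2) gives
$$d_{\lambda_k}(h,g_0)\le2b+8b\,t_k.$$

*The posterior.* Take the point mass at the chain with $g_k=g_0$ if $t_k\le L$, and $g_k=r_k(h)$ otherwise. The $t_k$ double at each step, $t_0\le L$ and $L\ge2$. Therefore
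$$\sum_{k=0}^Ld_{\lambda_k}(h,g_k)\le2b(L+1)+16bL\le19bL.$$
If $t_k\le L$, the negative log prior probability of $g_k$ is at most $2\lambda_0\le2t_k$, because $nb\ge1$. If $t_k>L$, it is at most $\log\frac3{2\lambda_0}+t_k\le L+t_k\le2t_k$. Thus ${\rm KL}_k\le4t_k$, and (7) bounds the regret by
$$7\cdot19\,bL+8\,bL=141\,bL\le300\,L\,B(h).\qquad∎$$

## D. Proofs for the Examples

### D.1 A Lower Bound

We use the following instance of Assouad's method.

**Lemma D.1.** *Let $T=1$ and $K=2$, with finitely many contexts. Every learner with $N$ samples has, for some cost law and some comparator, expected regret at least*
$$\frac1{20}\sum_x\min\Big(\nu(x),\sqrt{\frac{\nu(x)}{N\pi_0(2|x)}}\Big).$$

*Proof.* Let $u_x=\min\{1,(N\nu(x)\pi_0(2|x))^{-1/2}\}$. Let $-c$ be Bernoulli, with mean $\frac12$ for action $1$ and mean $\frac12\pm\frac{u_x}4$ for action $2$. Choose the signs independently and uniformly. By (9), flipping one sign changes the law of the data by a KL divergence of at most $(\log3)/2$. By Pinsker's inequality, the total variation distance is below $0.6$. The learner therefore picks the worse action at $x$ with probability at least $1/5$, and this error costs $\nu(x)u_x/4$. Sum over $x$. ∎

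### D.2 Proof of Proposition 6.1

Let $\beta=1-1/\gamma$. Below, $C$ depends only on $A,\rho,\gamma$.

*Upper bound.* If $h\in\Pi$ and $\Pr_h(E)\le\epsilon$, then
$$\mathbb E_h[\mathbb I_E/p]\le\int_0^\infty\min(\epsilon,Au^{-\gamma})\,du\le C\epsilon^\beta.$$
The disagreement probability $\mathbb E_h[1-I_g]$ is symmetric in $h$ and $g$. So if $h,g\in\Pi$ disagree with probability at most $\epsilon$, then $d_\lambda(h,g)\le C\min(\epsilon,\lambda\epsilon^\beta)$.

Take any $g_0\in\Pi$. At levels $\lambda_k\le n^{-1/2}$, keep $g_k=g_0$. These levels contribute at most $Cn^{-1/2}$ in total. At each other level, let the prior draw $g_k$ independently and uniformly from an $\epsilon_k$-net, and let the posterior select a point nearest to $h$. Exchanging the order of summation in the KL terms of (7) shows that level $k$ contributes at most
$$C\Big(\min(\epsilon_k,\lambda_k\epsilon_k^\beta)+\frac{\epsilon_k^{-\rho}}{n\lambda_k}\Big).$$
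The choices $\epsilon_k=(n\lambda_k^2)^{-1/(\rho+\beta)}$ and $\epsilon_k=(n\lambda_k)^{-1/(1+\rho)}$ bound this, respectively, by
$$Cn^{-1/2}(\sqrt n\,\lambda_k)^{\frac{\rho-\beta}{\rho+\beta}}\qquad\text{and}\qquad C(n\lambda_k)^{-\frac1{1+\rho}}.$$
If $\rho<\beta$, the first expression sums geometrically to at most $Cn^{-1/2}$. If $\rho>\beta$, put $\epsilon_*=n^{-1/(1+\rho+1/\gamma)}$. Use the first choice for $\lambda_k\le\epsilon_*^{1/\gamma}$ and the second above that level. Both expressions equal $C\epsilon_*$ at the crossover and decay geometrically away from it. The total is at most $C\epsilon_*$.

*Lower bound.* Take $n\ge4$ large enough that $M=\lfloor\epsilon_*^{-\rho}\rfloor\ge3$ and $\epsilon_*\le1/2$. Use $M$ contexts of mass $\epsilon_*/M$ with $\pi_0(2|x)=\epsilon_*^{1/\gamma}/2$, and one context of mass $1-\epsilon_*$ with uniform logging. Let $\Pi$ contain all policies. The tail condition holds with $A=2^\gamma$.

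For $\epsilon\ge\epsilon_*$, the two constant policies form an $\epsilon$-net. For smaller $\epsilon$, we have $\log|\Pi|=(M+1)\log2\le M\le\epsilon^{-\rho}$. Each of the $M$ small contexts satisfies $n\nu(x)\pi_0(2|x)\le1$. Lemma D.1 therefore gives regret at least $(\epsilon_*+n^{-1/2})/20$. ∎

### D.3 Proof of Proposition 6.2

Let $M=\lfloor\log_{16}n\rfloor$. For $j\in[M]$, block $j$ contains $4^j$ contexts of mass $16^{-j}$ each. One more context carries the remaining mass, which is at least $2/3$.

Apply Lemma D.1 with $N=2n+1\le3n$. Since $4^{-j}\ge n^{-1/2}$, block $j$ contributes at least
$$\frac1{20}\min\Big(4^{-j},\sqrt{2/N}\Big)\ge\frac1{25\sqrt n}.$$
This proves the lower bound.

Let $\mathsf A$ take a majority vote at each context. A record votes for its logged action if $c=-1$, and for the other action otherwise. In the planted problem $(h,\lambda)$, put $w=\min(1,2\lambda)$. Each vote equals $h(x)$ with probability $\frac12+\frac w4$, and a wrong action costs $w/2$. By Hoeffding's inequality, the error probability with $v$ votes is at most $e^{-vw^2/8}$. Averaging over $v\sim{\rm Bin}(n,\nu(x))$ bounds it by $e^{-n\nu(x)w^2/9}$. With $u_j=\sqrt n\,w\,4^{-j}$, we obtain
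$$b_{\mathsf A}(\nu,h,\lambda)\le\frac1{2\sqrt n}\sum_{j=0}^Mu_j\,e^{-2u_j^2/27}.$$
The $u_j$ form a geometric sequence with ratio $1/4$, so the sum is bounded by an absolute constant. ∎
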